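# A sharp gain threshold for the inheritance of slow timescales in the mean-field theory of random recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network need not inherit the slow timescales of its neurons. Beiran and Ostojic found that random networks inherit the time constant of synaptic filtering but not that of adaptation. Here we determine which slow linear processes are inherited. We allow arbitrary stable, integrable synaptic and adaptation kernels, and study all stationary ergodic solutions of the dynamical mean-field equations in the limit where the kernels are much slower than the membrane.

For noiseless networks and a class of odd sigmoids that includes tanh, we prove that these solutions exist exactly beyond the linear instability, and that inheritance depends on the kernels through only two numbers, a fast gain and a peak gain. When the fast gain alone sustains fluctuations, a slow component appears if and only if the ratio of peak to fast gain exceeds an explicit threshold. This threshold is always below $\sqrt{\pi-2}\approx1.068$, and the constant is optimal. At every supercritical coupling, therefore, no mixture of first-order adaptation currents is inherited, sufficiently strong adaptation with a rise time is inherited, and slow synapses need carry only 6.5% of the charge.

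We also find the exact threshold with white noise, and obtain partial results for asymmetric transfer functions. All statements concern the stationary mean-field equations. We do not prove that finite networks converge to their solutions.

## Introduction

Cortical activity stays correlated for much longer than the membrane time constant [2]. Recurrent feedback can produce such timescales, but in the simplest models it does so only near an instability [3]. Alternatively, a network might take them over from synaptic or adaptation currents that are already slow.

Beiran and Ostojic [1] showed that this transfer is not automatic. They solved the dynamical mean-field theory (DMFT) of random networks numerically, and found that the timescale of the activity grows in proportion to a synaptic time constant but saturates as an adaptation time constant grows. Muscinelli, Gerstner and Schwalger [4] independently derived the mean-field equations for general linear units.

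These two examples leave the rule undetermined. It could involve the sign of the feedback, the position of the hidden variable, or its strength. They also leave out two common situations: slow synapses that carry only part of the current, and adaptation with several kinetic stages. The difficulty is that a hidden variable destroys the classical reduction of DMFT to a particle in a potential [5], so the fluctuating solutions have been obtained by numerical iteration.

In this study we derive the rule for stationary ergodic mean-field solutions, with linear slow processes, odd sigmoidal transfer functions and widely separated time constants. We first prove that such solutions exist. We then show that they split into a fast and a slow component, and determine exactly when the slow one is present. Both kinds of process can fall on either side of the threshold.

## Results

We consider $N$ rate units, with time measured in units of the membrane time constant:

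$$\dot x_i=-x_i+c_0I_i+k^s_\tau*I_i-k^w_\tau*x_i+\sqrt2\,\sigma\xi_i,\qquad I_i=\sum_jJ_{ij}\phi(x_j).\tag{1}$$

The $J_{ij}$ are independent centred Gaussians of variance $g^2/N$, and the $\xi_i$ are independent standard white noises. The synaptic and adaptation kernels have the form $k_\tau(t)=\tau^{-1}k(t/\tau)$. Here $k^s$ and $k^w$ are real integrable functions on $(0,\infty)$, with Laplace transforms $K_s$ and $K_w$. We assume that $1+K_w(z)\neq0$ for $\operatorname{Re}z\ge0$, which makes an isolated unit stable for large $\tau$.

The adaptive unit of [1] has $c_0=1$, $k^s=0$ and $k^w=g_we^{-t}$. Its unit with synaptic filtering has $c_0=0$, $k^s=e^{-t}$ and $k^w=0$.

We call $\phi$ a *sigmoid* if it is odd, bounded and concave on $[0,\infty)$, with $\phi'(0)=1$ and with $x\phi'(x)/\phi(x)$ non-increasing on $(0,\infty)$. Examples are tanh, the rescaled error function, and the saturating threshold-linear function centred at its midpoint.

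### Single unit: fast gain and peak gain

At slow frequencies $\omega=\Omega/\tau$, the response of a unit tends to

$$\psi(\Omega)=\frac{c_0+K_s(i\Omega)}{1+K_w(i\Omega)}.$$

We define the *fast gain*, the *peak gain* and, when $c_0\ne0$, their ratio:

$$g_f=g|c_0|,\qquad g_p=g\sup_\Omega|\psi(\Omega)|,\qquad A=g_p/g_f\ge1.\tag{2}$$

Thus $A$ is the largest factor by which the slow processes amplify a slow sinusoidal input.

### Stationary states

DMFT replaces a unit by a centred stationary Gaussian process $x$. The spectral measures $S_x$ of $x$ and $S_\phi$ of $\phi(x)$ must satisfy [1, 4]

$$S_x=G_\tau S_\phi+\sigma^2R_\tau\,d\omega,\tag{3}$$

where

$$G_\tau(\omega)=g^2\frac{|c_0+K_s(i\tau\omega)|^2}{|1+i\omega+K_w(i\tau\omega)|^2},\qquad R_\tau(\omega)=\frac1{\pi|1+i\omega+K_w(i\tau\omega)|^2}.$$

A *state* is a nonzero solution of Eq (3) for which $S_x$ has no atoms. For a Gaussian process, having no atoms is equivalent to ergodicity [6]. The definition excludes the static and periodic solutions of the noiseless equation.

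**Theorem 1.** *Let $\phi$ be a sigmoid. In Eq (3), replace $G_\tau$ and $R_\tau$ by any continuous even functions $G\ge0$ and $R>0$ bounded by $C/(1+\omega^2)$.*

1. *If $\sigma>0$, a solution exists and every solution is a state.*
2. *If $\sigma=0$, a state exists if and only if $\sup G>1$. In that case every weak limit of solutions as $\sigma\downarrow0$ is a state.*

The condition $\sup G>1$ is the linear instability criterion of [4]. Since $\sup G_\tau\to g_p^2$, noiseless states exist for all large $\tau$ when $g_p>1$.

### The inheritance threshold

Consider states with $\tau_n\to\infty$, and let $\rho_n$ be their autocorrelation functions, normalized by $\rho_n(0)=1$. We say that they *separate with slow fraction* $m\in[0,1]$ if, for every $T$,

$$\rho_n(t)=\rho_f(t)+\rho_s(t/\tau_n)+o(1)\quad\text{uniformly for }|t|\le T\tau_n,\tag{4}$$

with the following properties:

- $\rho_f$ and $\rho_s$ are continuous and positive definite, with $\rho_f(0)=1-m$ and $\rho_s(0)=m$.
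- $\rho_f$ decays exponentially, and $L^{-1}\int_0^L\rho_s^2\to0$ as $L\to\infty$.
- If $m=0$, the error in Eq (4) is uniform over all lags.

The timescale is *inherited* when $m>0$. A fraction $m$ of the variance then decorrelates on the timescale $\tau$.

The threshold is given by Gaussian integrals. Let $Z$ be a standard normal, and let $X,Y$ be standard normals with correlation $r$. Put

$$D(v)=\mathbb E\,\phi'(\sqrt vZ),\qquad f_v(r)=\frac{\mathbb E\,\phi(\sqrt vX)\phi(\sqrt vY)}{vD(v)^2},$$

$$M_v(m)=2\int_0^1(1-s)\,f_v'\big(m+s(1-m)\big)\,ds.\tag{5}$$

For $g_f>1$, let $v_0$ be the unique solution of $g_f^2D(v_0)^2M_{v_0}(0)=1$. This is the variance of the classical chaotic state [5] at coupling $g_f$. Define

$$A_c(g_f)=\frac1{g_fD(v_0)}=\sqrt{M_{v_0}(0)}.\tag{6}$$

**Theorem 2.** *Let $\phi$ be a sigmoid, $\sigma=0$ and $g_p>1$. Every sequence of states with $\tau_n\to\infty$ has a subsequence that separates and whose variances tend to some $v>0$. The following hold for every such subsequence.*

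1. *If $g_f\le1$, then $m=1$.*
2. *If $g_f>1$ and $A\le A_c(g_f)$, then $m=0$ and $v=v_0$. The $\rho_n$ converge uniformly on $\mathbb R$ to the autocorrelation of the network without slow processes, which is the solution of*
$$\rho''=\rho-A_c^{-2}f_{v_0}(\rho),\qquad\rho(0)=1,\quad\rho'(0)=0.$$
3. *If $g_f>1$ and $A>A_c(g_f)$, then $0<m\le C(A^2-A_c^2)$, where $C$ depends only on $\phi$ and $g_f$. Either $m=1$, or $g_f^2D(v)^2M_v(m)=1$ and*
$$A^2\le M_v(m)\le A^2\,\frac{\arcsin m}{m},\qquad M_v(m)\le M_\infty(m):=\frac{2\big(\arccos m-\sqrt{1-m^2}\big)}{(1-m)^2}.\tag{7}$$

*Moreover, $A_c$ is non-decreasing and satisfies*

$$1<A_c(g_f)<\sqrt{\pi-2}.\tag{8}$$

*The two bounds are its limits as $g_f\downarrow1$ and as $g_f\to\infty$.*

Fast fluctuations lower the mean slope of the units, so that a weak slow signal sees the loop gain $g_fD(v_0)=1/A_c$. By Eq (8), this gain exceeds $0.935$ however strong the coupling is. A slow process has only to supply the remainder, at any one slow frequency.

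This heuristic suggests when the fast state should fail. The theorem also excludes slow states of finite amplitude below the threshold, and shows that the transition is continuous. It further shows that no variance survives at intermediate timescales or at timescales much longer than $\tau$.

### Adaptation and synaptic filtering

**Corollary.** *Let $\phi$ be a sigmoid, $\sigma=0$ and $g>1$. In (a) and (b), take $c_0=1$ and $k^s=0$.*

*(a) If $k^w$ is an integrable, non-negative mixture of decaying exponentials, then $m=0$.*

*(b) Let adaptation have two stages, $K_w(z)=g_w/[(1+z)(1+\theta z)]$ with $g_w,\theta>0$. Then $m>0$ whenever*
$$\frac{\theta g_w^2}{(1+\theta)^2(1+g_w)}\ge\pi-3.$$
*For $\theta=1$, the timescale is inherited at every $g>1$ if and only if $g_w\ge4(\pi-3)\approx0.566$.*

*(c) Let a fraction $q\in[0,1]$ of the synaptic charge be slow, so that $c_0=1-q$, $k^s=qe^{-t}$ and $k^w=0$. The timescale is inherited at every $g>1$ if and only if $q\ge1-(\pi-2)^{-1/2}\approx0.0641$.*

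The effects are large. Take $g_w=5$, the value in Fig 1 of [1]. First-order adaptation gives $m=0$. Adaptation of the same strength with two equal stages gives $m>4/5$ at every $g>1$, and a rise time of 4% of the decay time already gives $m>0$. Slow synapses that carry one fifth of the charge give $m>1/2$.

### Effects of noise

With noise in the membrane equation the threshold moves, but it stays sharp.

**Theorem 3.** *Let $\phi$ be a sigmoid and $\sigma>0$. Let $v_0$ now be the unique solution of*
$$g_f^2D(v_0)^2M_{v_0}(0)=1-\sigma^4/v_0^2.$$
*Every sequence of solutions of Eq (3) with $\tau_n\to\infty$ has a separating subsequence. For every such subsequence, $m>0$ if and only if $g_pD(v_0)>1$.*

Since $v_0\ge\sigma^2$, strong enough noise prevents inheritance for any fixed kernels and coupling.

### Excitatory-inhibitory networks

In the fixed in-degree networks of [1], $\phi$ is not odd, $x$ has a mean $\bar x$, and $S_\phi$ is the spectral measure of the centred rate. In this setting we define $D$, $f$ and $M$ as above, with $\phi(\sqrt vz)$ replaced by the centred version of $\phi(\bar x+\sqrt vz)$.

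**Theorem 4.** *Let $\phi$ be bounded, Lipschitz, non-decreasing and non-constant, and let $\sigma=0$ and $g_f>0$. Take states with $\tau_n\to\infty$ whose means and variances tend to $\bar x$ and $v>0$. Then a subsequence separates, with $m=0$ if $A=1$ and $m>0$ if $A^2>M(0)$.*

*In particular, consider the mean-field equations of the adaptive network of [1]. Suppose that its mean coupling satisfies $J_{\rm eff}\le0$, that its equilibrium lies strictly inside the linear range of $\phi$, and that its connectivity strength $J_{cs}$ (our $g$) exceeds $1$. Then every family of states satisfies*
$$\lim_{L\to\infty}\ \limsup_{\tau\to\infty}\ \sup_{|t|\ge L}|\rho_\tau(t)|=0.$$

## Discussion

Beiran and Ostojic [1] contrasted a feedforward filter with a negative feedback loop. Their two models are the extreme cases $g_f=0$ and $A=1$ of Theorem 2. Between them lies a phase transition, and it lies close to $A=1$. First-order adaptation is not inherited because it amplifies no frequency. Negative feedback with enough phase lag does amplify some frequencies, and is then inherited over an open set of parameters. This is relevant to the slow afterhyperpolarization current, which has a pronounced rising phase [7].

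Muscinelli et al. [4] reported a correlation time that grows with the time constant of first-order adaptation. They measured the first moment of $|\rho|$, which is sensitive to a long tail of vanishing amplitude. Their finding is therefore compatible with $m=0$.

Several ingredients come from earlier work. The energy argument for the fast component is that of [5], with the extensions to a plateau and to noise found in [8–10]. The number $\pi-2$ is implicit in the large-coupling variance of the classical model [11]. Series expansions of the spectral equation are used in [4, 12], and Lemma 2 below is a form of the Schur test. To our knowledge, the existence theorem, the separation of all states, the sharp threshold and its uniform bound are new. Rate fluctuations on the timescale of slow synapses were studied in [8, 13]. Other routes to long timescales use plasticity [14], gating [15] or normalization [16], which are nonlinear hidden processes outside Eq (1).

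The results have limits. As in [1, 4], we take the stationary mean-field equations as the description of the network. We prove neither uniqueness of states nor a rate of convergence in $\tau$. Above the threshold, Eq (7) brackets the slow fraction without fixing it. For asymmetric transfer functions, Theorem 4 leaves the range $1<A^2\le M(0)$ undecided.

## Methods

We use Wiener's theorem [17] throughout: the mean square of the Fourier transform of a finite complex measure equals the sum of the squared moduli of its atoms. We also use the fact that a convolution with an atomless factor is atomless.

### Self-consistent equation for the spectrum

**The filter.** We have

$$1+z+K_w(\tau z)=(1+z)\big(1+K_w(\tau z)\big)\left[1-\frac z{1+z}\,\frac{K_w(\tau z)}{1+K_w(\tau z)}\right].$$

On $\operatorname{Re}z\ge0$, the function $K_w$ is continuous and vanishes at infinity, so $|1+K_w|$ is bounded below. Since $|z/(1+z)|\le\min(1,|z|)$, the bracket tends to $1$ uniformly as $\tau\to\infty$. Hence the unit is stable for large $\tau$, and

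$$\sup_\omega\Big|(1+\omega^2)G_\tau(\omega)-g^2|\psi(\tau\omega)|^2\Big|\to0,\qquad\sup G_\tau\to g_p^2.\tag{9}$$

Likewise, $(1+\omega^2)R_\tau$ is uniformly bounded and tends to $1/\pi$ for $\omega\ne0$.

**The nonlinearity.** Put $\phi_v(z)=\phi(\sqrt vz)/(\sqrt vD(v))$, so that $\mathbb EZ\phi_v(Z)=\mathbb E\phi_v'(Z)=1$. Let $b_k(v)$ be the squares of its coefficients in the orthonormal Hermite basis. Mehler's formula gives

$$f_v(r)=\sum_{k\ge1}b_k(v)r^k,\qquad f_v'(r)=\mathbb E\,\phi_v'(X)\phi_v'(Y).$$

We call $f=\sum_{k\ge1}b_kr^k$ a *correlation map* if $b_k\ge0$, $b_1=1$, $f'(1)<\infty$, and $b_k>0$ for infinitely many odd $k$. Each $f_v$ is a correlation map, because the odd part of $\phi_v$ is bounded and nonzero, hence not a polynomial. Convergence of correlation maps will mean $\ell^1$ convergence of their coefficients. In this sense $f_v$ is continuous in $v$.

For a measure $\mu$ of total variation at most $1$, write

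$$f[\mu]=\sum_kb_k\mu^{*k},\qquad f'[\mu]=\sum_kkb_k\mu^{*(k-1)},\qquad\mu^{*0}=\delta_0.$$

If $x$ has variance $v$ and $S_x=v\mu$, then Eq (3) becomes

$$\mu=D(v)^2G_\tau\,f_v[\mu]+\frac{\sigma^2}vR_\tau\,d\omega,\qquad\rho(t)=\int e^{i\omega t}\mu(d\omega).\tag{10}$$

### Inequalities for sigmoids

**Lemma 1.** *Let $\phi$ be a sigmoid.*

*(a) For $0\le r\le1$, the quantity $D(v)^2f_v'(r)$ decreases strictly from $1$ to $0$ as $v$ runs over $(0,\infty)$. The same then holds for $D(v)$ and for $D(v)^2M_v(m)$.*

*(b) For $0<r<1$, we have $f_v'(r)<(1-r^2)^{-1/2}$.*

*(c) For $0\le r\le1$, $f_v(r)$ is non-decreasing in $v$, with limits $r$ as $v\to0$ and $\arcsin r$ as $v\to\infty$. The coefficient $b_3(v)$ is positive and non-decreasing.*

*(d) For $0<m\le1$,*
$$\frac{mM_v(m)}{f_v(m)}\ge M_v(0)+\frac2\pi b_3(v)\,m.$$

*Proof.* (a) The quantity equals $\mathbb E\phi'(\sqrt vX)\phi'(\sqrt vY)$. The function $\phi'$ is even and falls monotonically from $1$ to $0$ on $(0,\infty)$. Being non-constant, it is strictly lowered on a set of positive measure when its argument is dilated.

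(b) A Gaussian convolution of an even function that is non-increasing on $(0,\infty)$ has the same two properties. With $s=\sqrt{1-r^2}$, this gives

$$\mathbb E\phi_v'(rx+sZ)\le\mathbb E\phi_v'(sZ)<s^{-1}\mathbb E\phi_v'(Z)=s^{-1},$$

where the strict inequality compares the two Gaussian densities. Multiply by $\phi_v'(x)$ and average over $x$.

(c) Let $v<v'$ and $\delta=\phi_{v'}-\phi_v$. The condition on $x\phi'/\phi$ makes $\phi_{v'}/\phi_v$ non-increasing on $(0,\infty)$. Since $\mathbb EZ\delta(Z)=0$, there is $z_0>0$ with $\delta\ge0$ on $(0,z_0)$ and $\delta\le0$ on $(z_0,\infty)$.

Let $\Theta(x)=\mathbb E(\phi_v+\phi_{v'})(rx+sZ)$. It is odd, and it is concave on $(0,\infty)$ by the convolution property in (b). Hence $\Theta(x)/x$ is non-increasing there, and

$$f_{v'}(r)-f_v(r)=\mathbb E\,\delta(X)\Theta(X)=\mathbb E\left[X\delta(X)\left(\frac{\Theta(X)}X-\frac{\Theta(z_0)}{z_0}\right)\right]\ge0.$$

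In Gaussian $L^2$, $\phi_v(z)$ tends to $z$ as $v\to0$ and to $\sqrt{\pi/2}\,\operatorname{sgn}z$ as $v\to\infty$. This gives the two limits.

The coefficient $b_3=\lim_{r\downarrow0}(f_v(r)-r)/r^3$ is non-decreasing in $v$ because $f_v$ is. It is positive because

$$\mathbb E\phi_v(Z)(Z^3-3Z)=\mathbb E\big(\phi_v'(Z)-\phi_v'(1)\big)(Z^2-1)<0.$$

(d) Integrating Eq (5) term by term gives

$$M_v(m)=\sum_k\frac{2b_k}{k+1}\sum_{j=0}^{k-1}(j+1)m^j.$$

In particular, by (b) and (c),

$$1<M_v(0)=2\int_0^1f_v(r)\,dr<2\int_0^1\arcsin r\,dr=\pi-2.\tag{11}$$

Only odd $k$ occur, so

$$M_v(m)-M_v(0)\frac{f_v(m)}m=\sum_{k\ge3}b_k\left[\frac2{k+1}\sum_{j=1}^{k-1}(j+1)m^j-M_v(0)\,m^{k-1}\right].$$

The term $j=k-1$ has coefficient $2k/(k+1)\ge3/2>M_v(0)$, so each bracket is non-negative. For $k=3$, the term $j=1$ contributes a further $m$. The sum is therefore at least $b_3m$. Multiply by $m/f_v(m)$, which is at least $m/\arcsin m\ge2/\pi$. ∎

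### A stability inequality

Let $H\ge0$ be bounded, continuous and even, and let $f$ be a correlation map. A symmetric probability measure $\mu$ is a *supersolution* for $(H,f)$ if $\mu\ge Hf[\mu]$ and $\mu$ charges every non-empty open subset of $\{H>0\}$.

Solutions of Eq (10) with $\sigma>0$ are clearly supersolutions. So is any atomless symmetric probability measure with $\mu\ge Hf[\mu]$. Indeed, its support contains points $\omega_1,\omega_2$ at an arbitrarily small distance $\delta>0$. By symmetry, the support of $\mu^{*(2l+1)}$ contains $\omega_1+j\delta$ for all $|j|\le l$. Infinitely many odd powers occur in $f$, so $f[\mu]$ has full support.

**Lemma 2.** *Let $\mu$ be a supersolution, and let $\zeta:\mathbb R\to[0,1]$ be continuous and even with compact support. Let $u\ge0$ be continuous with compact support in $\{H>0\}\setminus\operatorname{supp}\zeta$. Then*

$$\int u\,\big(f'[\zeta\mu]*u\big)\,d\omega\le\int\frac{u^2}H\,d\omega.\tag{12}$$

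*In particular, $\sup H\le1$.*

*Proof.* Put $W=f'[\zeta\mu]$ and $\beta=(1-\zeta)\mu$. The binomial formula gives $f[\mu]\ge W*\beta$. Hence $W*\beta\le\beta/H$ in a neighbourhood of $\operatorname{supp}u$.

Let $p$ be the convolution of $\beta$ with a continuous bump of width $\varepsilon$ centred at $0$. On $\operatorname{supp}u$ we have $p>0$ and, by continuity of $H$, $W*p\le(1+o(1))\,p/H$ uniformly as $\varepsilon\to0$. For $\omega,\omega'\in\operatorname{supp}u$,

$$2u(\omega)u(\omega')\le u(\omega)^2\frac{p(\omega')}{p(\omega)}+u(\omega')^2\frac{p(\omega)}{p(\omega')}.$$

Since $W$ is symmetric, the left side of Eq (12) is at most $\int u^2(W*p)/p$. Let $\varepsilon\to0$. For the last claim take $\zeta=0$, so that $W=\delta_0$. ∎

The next lemma prevents spectra from condensing onto single frequencies.

**Lemma 3.** *Let $\mu_n$ be supersolutions for $(H_n,f_n)$. Suppose that $f_n$ tends to a correlation map $f$ and that $\mu_n\to\nu$ vaguely. Let $O$ be $\mathbb R$ or $\mathbb R\setminus\{0\}$, and suppose that $H_n\to H$ locally uniformly on $O$.*

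*(a) Eq (12) holds with $\nu$ in place of $\mu$, provided that $u$ is also supported in $O$.*

*(b) If $\nu-Hf[\nu]$ has no atoms in $O$, then $\nu$ has no atoms in $O$.*

*Proof.* (a) We have $\zeta\mu_n\to\zeta\nu$ weakly. Pass to the limit in each term of the series and use Fatou's lemma.

(b) Write the atomic part of $\nu$ as $\alpha=a+a_0\delta_0$, where $a$ is its restriction to $O$. Thus $a_0=0$ if $O=\mathbb R$. Suppose that $a\ne0$. On $O$ we have $a=Hf[\alpha]$, so $H>0$ at the atoms of $a$.

For atomic measures, write $\langle a,a'\rangle=\sum_\omega a(\omega)a'(\omega)$. The binomial formula gives

$$k\,\alpha^{*(k-1)}*a-\big(\alpha^{*k}-a_0^k\delta_0\big)=\sum_{j=1}^k(j-1)\binom kja_0^{k-j}a^{*j}\ge(k-1)\,a^{*k}.$$

Multiply by $b_k$, sum, and pair with $a$. Since $a_0\,a(0)=0$ and $a$ is symmetric,

$$\langle a,f'[\alpha]*a\rangle\ge\sum_\omega\frac{a(\omega)^2}{H(\omega)}+\sum_k(k-1)\,b_k\,a^{*(k+1)}(0).$$

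The left side is finite. The last sum is positive, because $b_k>0$ for some odd $k\ge3$. By monotone convergence, there is a finite symmetric set $\Lambda\ni0$ such that the restrictions to $\Lambda$ satisfy

$$\langle a_\Lambda,f'[\alpha_\Lambda]*a_\Lambda\rangle>\sum_\omega\frac{a_\Lambda(\omega)^2}{H(\omega)}.\tag{13}$$

Let $h\ge0$ be continuous and supported in $[\delta,2\delta]$, with $\int h^2=1$. Put $u=\sum_\omega a_\Lambda(\omega)h(\cdot-\omega)$. Take $\zeta$ equal to $1$ on $\Lambda$ and supported within $\delta/2$ of $\Lambda$. For small $\delta$, part (a) applies.

Since $\zeta\nu\ge\alpha_\Lambda$, the left side of Eq (12) is at least the left side of Eq (13). As $\delta\to0$, the right side of Eq (12) tends to the right side of Eq (13). This is a contradiction. ∎

### Existence of states

*Proof of Theorem 1.* The map $S_x\mapsto GS_\phi+\sigma^2R\,d\omega$ is weakly continuous by Lévy's continuity theorem. Since $S_\phi$ has mass at most $\|\phi\|_\infty^2$, the map takes values in a set of the form

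$$\Big\{S\ge0\text{ symmetric}:\ \int(1+|\omega|)^{1/2}\,dS\le C'\Big\},$$

with $C'$ uniform for bounded $\sigma$. This set is convex and weakly compact, so the Schauder–Tychonoff theorem gives a solution.

If $\sigma>0$, every normalized solution is a supersolution for $(D(v)^2G,f_v)$. Lemma 3(b), applied to a constant sequence, shows that it has no atoms.

Suppose that $\sup G>1$. Lemma 2 gives $D(v)^2\sup G\le1$, so $v$ stays away from $0$ as $\sigma\downarrow0$. Weak limits exist by compactness, are nonzero, and solve the noiseless equation. By Lemma 3(b) they are states.

If $\sup G\le1$ and $\sigma=0$, a solution with $v>0$ would satisfy $v\le\mathbb E\phi(\sqrt vZ)^2<v$, which is impossible. ∎

### Separation of timescales

For a correlation map $f$, put

$$M(c,r)=2\int_0^1(1-s)\,f'\big(c+s(r-c)\big)\,ds,\qquad M(m)=M(m,1).$$

**Proposition.** *Let $\tau_n\to\infty$, and let $\mu_n$ be atomless symmetric probability measures with*

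$$\mu_n=\lambda_nG_{\tau_n}f_n[\mu_n]+\eta_nR_{\tau_n}\,d\omega.\tag{14}$$

*Suppose that $\lambda_n\to\lambda>0$, that $0\le\eta_n\to\eta$, and that the correlation maps $f_n$ tend to a correlation map $f$. Put $\kappa=\lambda g_f^2$. Then a subsequence separates, and its slow fraction satisfies*

$$\lambda g_p^2\le1,\qquad m\le\lambda g_p^2f(m),\tag{15}$$

$$\kappa M(m)\le1,\qquad(1-m)^2\big(1-\kappa M(m)\big)=\eta^2.\tag{16}$$

*Proof.* **Step 1: the fast limit.** By Eq (9) and the bound on $R_\tau$, the $\mu_n$ are tight. Pass to a subsequence with $\mu_n\to\mu$ weakly. Let $\rho$ be the Fourier transform of $\mu$, and put $m=\mu(\{0\})$. Then $f_n[\mu_n]\to f[\mu]$ weakly, and

$$(1+\omega^2)\mu=\kappa f[\mu]+\frac\eta\pi\,d\omega\quad\text{on }\mathbb R\setminus\{0\}.\tag{17}$$

By Lemma 3(b), $\mu$ has no atoms away from $0$. Hence $f[\mu](\{0\})=f(m)$.

Lemma 2 and Eq (9) give $\lambda g_p^2\le1$. In the limit, Eq (14) bounds $\mu$ by $\lambda g_p^2f[\mu]$ plus an absolutely continuous measure. Comparing the atoms at $0$ completes Eq (15).

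If $\kappa>0$, apply Lemma 3(a) with $\zeta(0)=1$, so that $f'[\zeta\mu]\ge f'(m)\delta_0$. Concentrating $u$ near any $\omega\neq0$ gives $\kappa f'(m)\le1+\omega^2$. Thus in all cases

$$\kappa f'(m)\le1.\tag{18}$$

On the whole line, Eq (17) holds with the extra term $(m-\kappa f(m))\delta_0$. Taking Fourier transforms shows that $\rho'(0+)=-\eta$, and that on $t>0$ the function $y=\rho$ solves

$$y''=y-c-\kappa\big(f(y)-f(c)\big)\tag{19}$$

with $c=m$.

Any solution of Eq (19) with $|y|\le1$, for which $y-c$ has zero mean square, satisfies

$$y'^2=(y-c)^2\big(1-\kappa M(c,y)\big).\tag{20}$$

Indeed, the difference of the two sides is constant in time. There is a sequence of unit intervals on which $y-c$ tends to $0$ in $L^2$, and hence in $C^1$ because $y''$ is bounded. The constant is therefore $0$.

By Wiener's theorem, Eq (20) applies to $\rho$. Its value at $t=0+$ is the identity in Eq (16). The inequality in Eq (16) follows from this identity if $m<1$, and from Eq (18) if $m=1$.

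Put $\rho_f=\rho-m$. If $m=1$, it vanishes. If $m<1$, then $\rho(t)<1$ for $t>0$, because $\mu$ has an atomless part. By Eq (20), $\rho'\ne0$ while $m<\rho<1$, and $\rho$ cannot reach $m$ in finite time. So $\rho_f$ decreases to $0$, at the asymptotic exponential rate $\sqrt{1-\kappa f'(m)}$. This rate is positive because $f'(m)<M(m)$.

**Step 2: the slow limit.** Let $\nu_n$ be the image of $\mu_n$ under $\omega\mapsto\tau_n\omega$. Along a subsequence, $\nu_n\to\nu$ and $f_n[\nu_n]\to F$ vaguely. Put $m'=\nu(\mathbb R)$. Weak convergence at the fast scale gives $m'\le m$ and $F(\mathbb R)\le f(m)$. Truncation and Fatou's lemma give $F\ge f[\nu]$.

Integrate Eq (14) over the band $L/\tau_n<|\omega|<\varepsilon$. Let $n\to\infty$, and then let $L\to\infty$ and $\varepsilon\to0$ through continuity points. The noise term contributes $O(\varepsilon)$, and Eq (9) gives

$$m-m'\le\kappa\big(f(m)-F(\mathbb R)\big)\le\kappa\big(f(m)-f(m')\big).$$

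If $m'<m$, strict convexity of $f$ on $[0,1]$ and Eq (18) make the right side smaller than $m-m'$. Hence $m'=m$, and no variance remains at intermediate frequencies.

The measures $F\ge f[\nu]$ now have equal mass, so they coincide. The rescaled Eq (14) tends to

$$\nu=\lambda g^2|\psi|^2f[\nu].$$

The $\nu_n$ are supersolutions for the rescaled filters. Lemma 3(b) with $O=\mathbb R$ shows that $\nu$ has no atoms. Its Fourier transform $\rho_s$ therefore has zero mean square, and $\rho_s(0)=m$.

**Step 3: uniformity in the lag.** Split $\mu_n$ at $|\omega|=\tau_n^{-1/2}$, and write accordingly $\rho_n=\rho_n^{\rm lo}+\rho_n^{\rm hi}$. By Steps 1 and 2, the low part has mass tending to $m$. Moreover, $\rho_n^{\rm lo}(\tau_n\,\cdot)\to\rho_s$ and $\rho_n^{\rm hi}\to\rho_f$ locally uniformly.

It remains to show that $\rho_n^{\rm hi}(t_n)\to0$ whenever $t_n\to\infty$. This is immediate if $m=1$, so assume $m<1$.

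For any $t_n\to\infty$, a subsequence of $e^{i\omega t_n}\mu_n$ converges weakly to a complex measure $\tilde\mu$ with $|\tilde\mu|\le\mu$. Thus $\rho_n(t_n+\cdot)$ tends locally uniformly to a real function $y$. With $c=\tilde\mu(\{0\})$, we have $|c|\le m$ and $\rho_n^{\rm hi}(t_n+\cdot)\to y-c$. By Wiener's theorem, $y-c$ has zero mean square.

Multiply Eq (14) by $e^{i\omega t_n}$, an operation that distributes over convolutions. The noise term disappears in the limit by the Riemann–Lebesgue lemma. As in Step 1, $y$ solves Eqs (19) and (20), now on all of $\mathbb R$.

If $y\not\equiv c$, then $|y-c|$ has a positive local maximum, since it has zero mean square on both half-lines. Let $y_*$ be the value of $y$ there. Eqs (20) and (16) give

$$1=\kappa M(c,y_*)\le\kappa M(m,|y_*|)\le\kappa M(m)\le1.$$

Since $f'$ is strictly increasing on $[0,1]$, this forces $|y_*|=1$. We have shown that every such limit satisfies

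$$y\equiv c\qquad\text{or}\qquad\max|y|=1.\tag{21}$$

Suppose that the second case occurs. Along a subsequence, there are then $T_n\to\infty$ with $|\rho_n(T_n)|\to1$. Fix $\varepsilon>0$ with $1-4\varepsilon>m$. There is a constant $B$ with the following property for all large $n$: every $t\ge T_n$ with $|\rho_n(t)|\ge1-4\varepsilon$ lies within $B$ of some $t'$ with $|\rho_n(t')|\ge1-\varepsilon$. Otherwise we could extract a limit with $|y(0)|>m$ and $\sup|y|\le1-\varepsilon$, contrary to Eq (21).

Fix such an $n$ with $T_n>B+1$ and $|\rho_n(T_n)|\ge1-\varepsilon$. The value $|\rho_n(t)|$ is the cosine of the angle between the lines spanned by $x(0)$ and $x(t)$ in $L^2$. By the triangle inequality for angles,

$$|\rho_n(t)|\ge1-\varepsilon\quad\Longrightarrow\quad|\rho_n(t+T_n)|\ge2(1-\varepsilon)^2-1\ge1-4\varepsilon.$$

Alternating these two facts gives an infinite increasing sequence of times, with gaps between $1$ and $T_n+B$, at which $|\rho_n|\ge1-\varepsilon$. Since $\rho_n$ is uniformly continuous, it has positive mean square. This contradicts Wiener's theorem, because $\mu_n$ has no atoms. Hence $y\equiv c$ always, and Eq (4) follows. ∎

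### The threshold

*Proof of Theorem 2.* By Lemma 1(a), $v_0$ is well defined and increases from $0$ to $\infty$ as $g_f$ runs over $(1,\infty)$. Lemma 1(c) and Eq (11) then give the stated properties of $A_c$.

The variances of the states are at most $\|\phi\|_\infty^2\sup G_{\tau_n}$. They stay away from $0$ because $D(v_n)^2\sup G_{\tau_n}\le1$ and $g_p>1$. Pass to a subsequence with $v_n\to v>0$, and apply the Proposition with $\lambda=D(v)^2$, $f=f_v$ and $\eta=0$. Eq (4) determines $m$, so Eqs (15) and (16) hold for every separating subsequence with convergent variances.

If $g_f\le1$, Lemma 1(a) gives $\kappa M_v(m)<1$, and Eq (16) forces $m=1$.

Now let $g_f>1$, so that $\lambda g_p^2=A^2\kappa$. Suppose that $m=0$. Then Eq (16) gives $v=v_0$ and $\kappa=A_c^{-2}$, and Eq (15) gives $A\le A_c$. Eq (19) identifies the limit.

Suppose instead that $m>0$. Then $\kappa M_v(0)<\kappa M_v(m)\le1$, so $v>v_0$. Eqs (15) and (16), together with Lemma 1(c) and (d), give

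$$A^2\ge\frac{mM_v(m)}{f_v(m)}\ge M_v(0)+\frac2\pi b_3(v)\,m\ge A_c^2+\frac2\pi b_3(v_0)\,m.\tag{22}$$

Thus $m>0$ if and only if $A>A_c$, and the upper bound on $m$ holds with $C=\pi/(2b_3(v_0))$.

If $0<m<1$, then $\kappa M_v(m)=1$, so Eq (15) reads $A^2\le M_v(m)\le A^2f_v(m)/m$. By Lemma 1(b), we have $f_v(m)\le\arcsin m$, and $M_v(m)$ is at most the value of Eq (5) for $f=\arcsin$. That value is $M_\infty(m)$. ∎

*Proof of the Corollary.* (a) Here $\operatorname{Re}K_w\ge0$ on the right half-plane. So the stability assumption holds and $A=1$.

(b) The roots of $(1+z)(1+\theta z)+g_w$ have negative real parts, so the stability assumption holds. At $\theta\Omega^2=1+g_w$,

$$|\psi|^2=1+\frac{\theta g_w^2}{(1+\theta)^2(1+g_w)}.$$

For $\theta=1$ and $y=1+\Omega^2$, we have $|\psi|^{-2}=1-2g_w/y+g_w(g_w+4)/y^2$. Its minimum is at $y=g_w+4$, which gives $A^2=1+g_w/4$. Both claims follow from Eq (8) and the limit of $A_c$.

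(c) Here $g_p=g$ and $g_f=(1-q)g$, so the claim follows from Theorem 2 in the same way.

The numerical lower bounds on $m$ follow from Eq (7). The function $M_\infty$ is increasing, with $M_\infty(4/5)<2.18<9/4$ and $M_\infty(1/2)<1.45<25/16$. ∎

### Networks with noise

*Proof of Theorem 3.* The equation for $v_0$ has a unique solution by Lemma 1(a). The variances are bounded above, and the noise term keeps them away from $0$. Along a subsequence, apply the Proposition with $\lambda=D(v)^2$, $f=f_v$ and $\eta=\sigma^2/v$. Eq (16) gives $m<1$ and

$$g_f^2D(v)^2M_v(m)=1-\sigma^4/v_f^2,\qquad v_f:=(1-m)v.\tag{23}$$

If $m=0$, then $v=v_0$, and Eq (15) gives $g_pD(v_0)\le1$. If $m>0$, then by Eq (15) it suffices to show that

$$D(v)^2f_v(m)/m<D(v_0)^2.\tag{24}$$

Suppose first that $v_f\ge v_0$. The function $\bar\phi(x)=\mathbb E\phi(x+\sqrt{v_f}Z)$ is odd, bounded and concave on $(0,\infty)$, with slope $D(v_f)$ at $0$. Hence

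$$vD(v)^2f_v(m)=\mathbb E\,\bar\phi(\sqrt{vm}\,Z)^2<vm\,D(v_f)^2\le vm\,D(v_0)^2.$$

Suppose next that $v_f<v_0$. Then $g_f>0$, since otherwise $v_f=v_0=\sigma^2$. Eq (23) gives $g_f^2D(v)^2M_v(0)<1-\sigma^4/v^2$, so $v>v_0$. It also gives

$$D(v)^2M_v(m)<D(v_0)^2M_{v_0}(0)\le D(v_0)^2M_v(0).$$

Lemma 1(d) now yields Eq (24). ∎

### Asymmetric transfer functions

*Proof of Theorem 4.* Here $D>0$. The function $f$ is again a correlation map, and it depends continuously on $(\bar x,v)$. The Proposition therefore applies.

If $m>0$, Eqs (15) and (16) give $A^2\ge mM(m)/f(m)$. This exceeds $1$, because $M(m)\ge f'(m)>f(m)/m$. If $m=0$, the same equations give $A^2\le M(0)$.

The adaptive network of [1] has $A=1$, and its mean satisfies

$$(1+g_w)\bar x=g_w\gamma+J_{\rm eff}\,\mathbb E\phi(\bar x+\sqrt vZ),$$

where $\gamma$ is the activation threshold. Means and variances are bounded because $\phi$ is.

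If $v_n\to0$ along a subsequence, the means would tend to the equilibrium, which is unique because $J_{\rm eff}\le0$. It lies inside the linear range, so $D\to1$. This contradicts $D^2\sup G_{\tau_n}\le1$, since $\sup G_{\tau_n}\to g^2>1$. Every sequence of states therefore has a subsequence that separates with $m=0$, which proves the claim. ∎
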